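# Network Sketching with Refinement: A Faster Rate and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Network sketching approximates a filter $W$ with $t$ entries by a combination of $m$ binary tensors. Its refined algorithm takes the sign of the current residue and then refits all scale factors. However, the known analysis guarantees only the relative squared error $(1-1/t)^m$ in the worst case, which is also available without refitting. In this paper, we improve the guarantee for the same algorithm to $\exp(-(\frac{256}{27}m-O(\sqrt m))/t)$, a rate that the algorithm without refitting cannot attain. We also show that the dependence on $t$ is essentially optimal. For every $\varepsilon>0$ and every $t\ge C_\varepsilon m^{1+\varepsilon}$, there is an open set of filters on which the relative squared error is at least $1-C_\varepsilon m^{1+\varepsilon}/t$. Halving the squared error therefore takes $t^{1-o(1)}$ binary tensors in the worst case.

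## 1. Introduction

Binary weights reduce both the storage and the arithmetic needed by a neural network. Since one scaled binary tensor is often too coarse, Guo, Yao, Zhao and Chen [1] expand each trained filter into several. Their direct algorithm repeatedly subtracts the best multiple of the sign of the residue. Their refined algorithm also recomputes all scale factors by least squares after each step.

For the refined algorithm, Theorem 2 of [1] bounds the squared error by

$$e^2\le \|W\|^2\prod_{j=0}^{m-1}\Big(1-\frac1{t-\lambda_j}\Big).\tag{1}$$

Here $\lambda_j$ is the squared norm of the projection of the $j$th binary tensor onto the span of the earlier ones. Only $\lambda_j\ge0$ is proved there. This leaves open whether refinement helps at all in the worst case. At the other extreme, it leaves open whether refinement removes most of the dependence on $t$, as it does for a filter with one nonzero entry, which it recovers in two steps.

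In this paper, we answer both questions. Theorem 1 strengthens (1) factor by factor, and raises the guaranteed exponential rate from $1/t$ to asymptotically $9.48/t$. Theorem 2 shows that no bound of the form $\exp(-cm/t^{\alpha})$ with $\alpha<1$ holds. Its examples never produce a zero entry in a residue, so they do not depend on how $\operatorname{sgn}(0)$ is defined.

Section 2 reviews earlier work. Section 3 proves the upper bound, Section 4 constructs the slow inputs, and Section 5 concludes.

## 2. Related Works

Scaled binary filters were used by Rastegari et al. [2]. After [1], Xu et al. [3] proposed alternating between the codes and the scale factors, and Pouransari et al. [4] studied least squares binary quantizers. These works change the algorithm, whereas we analyze the one in [1].

The refined algorithm is orthogonal matching pursuit [5, 6] over the dictionary of all sign vectors. Zhang [7] gives linear rates for general dictionaries. For sign vectors, both condition numbers in that work equal $t^{-1/2}$, which again yields $(1-1/t)^m$. Sharp rates for greedy algorithms on variation spaces are due to Siegel and Xu [8] and to Klusowski and Siegel [9], but their lower bounds use other dictionaries. We know of no earlier improvement of the worst-case rate in (1), and of no lower bound polynomial in $t$ for this algorithm.

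Our construction borrows several ideas. The "calls" of Section 4 are a dual form of the affine minimization in Wolfe's algorithm [10], for which De Loera, Haddock and Rademacher [11] gave a different recursive lower bound. We also use lexicographic perturbation from linear programming, unbiased rounding with the error passed to the next digit, and Hadamard rows in place of independent signs.

## 3. Approximation with Refinement

We regard $W$ as a vector in $\mathbb R^t$. Products, absolute values and inequalities of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm.

The refined algorithm starts from $r_0=W$. At step $j$ it takes $b_j\in\{\pm1\}^t$ with $b_jr_j=|r_j|$. The next residue $r_{j+1}$ is the component of $W$ orthogonal to $b_0,\dots,b_j$. The error after $m$ steps is $e=\|r_m\|$. Whenever $r_j\ne0$,

$$\|r_{j+1}\|^2=\|r_j\|^2-\frac{\|r_j\|_1^2}{t-\lambda_j}.\tag{2}$$

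### 3.1. Bounding the Error

Bound (1) follows from (2) and $\|r_j\|_1\ge\|r_j\|$. We also use the fact that a residue is orthogonal to every average of earlier sign vectors.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every $W$, every choice of signs at zero entries, and every $m\ge1$ with $r_{m-1}\ne0$,*

$$e^2\le\|W\|^2\Big(1-\frac1t\Big)\prod_{j=1}^{m-1}\Big(1-\frac2{t-\lambda_j}\Big)\tag{3}$$

*and*

$$e^2\le\|W\|^2\exp\Big(-\frac{\frac{256}{27}m-C_0\sqrt m}{t}\Big).\tag{4}$$

*Proof.* For $j\ge1$ the entries of $b_0r_j$ sum to zero. Its positive and negative parts therefore each have $\ell_1$ norm $\|r_j\|_1/2$. Hence $\|r_j\|^2\le\|r_j\|_1^2/2$, and (2) gives (3).

For (4), assume $r_m\ne0$, so that $m<t$. Put

$$y_j=\frac{r_j}{\|r_j\|},\qquad \Delta_j=y_j-y_{j+1},\qquad d_j=\ln\frac{\|r_j\|^2}{\|r_{j+1}\|^2},\qquad D=\sum_{j<m}d_j .$$

We must show $tD\ge\frac{256}{27}m-O(\sqrt m)$, so we may assume $tD\le10m$. In particular $D\le10$. For $i<k$ we have $\langle y_i,y_k\rangle=\|r_k\|/\|r_i\|$, and thus

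$$\|y_i-y_k\|^2\le d_i+\dots+d_{k-1}.\tag{5}$$

It follows that $\|y_j\|_1=\langle b_j,\Delta_j\rangle\le\sqrt{td_j}$ and $\|y_{j+1}\|_1\le2\sqrt{td_j}$. Consequently

$$\max_{j\le m}\|y_j\|_1=O(\sqrt m),\qquad \sum_{j\le m}\|y_j\|_1=O(m).\tag{6}$$

Let $\eta=m^{-1/2}$. Define a moving average by $\beta_0=0$ and $\beta_{j+1}=\beta_j+\eta(b_j-\beta_j)$. Then $|\beta_j|\le1$, and the entries of

$$h_j=(b_j+\beta_j)\,y_{j+1}$$

sum to zero. Its positive and negative parts thus satisfy $\|h_j^+\|_1=\|h_j^-\|_1$. We estimate the two sides separately.

*The positive part.* At an entry where $b_iy_k<0$ we have $|y_k|\le|y_i-y_k|$. Hence $\langle b_iy_k,|y_k|\rangle\ge1-2\|y_i-y_k\|^2$. By (5),

$$\|h_j^+\|_1\ge\langle h_j,|y_{j+1}|\rangle\ge 1-2d_j+\sum_{k=1}^{j}\eta(1-\eta)^{k-1}\Big(1-2\sum_{l=j-k}^{j}d_l\Big).$$

Summing over $j$ gives

$$\sum_{j<m}\|h_j^+\|_1\ge2m-O\big((1+D)/\eta\big)=2m-O(\sqrt m).\tag{7}$$

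*The negative part.* Put $\psi_j=(1+|\beta_j|)/2$. Considering the two possible signs of $b_jy_{j+1}$ shows that $h_j^-\le\psi_j(|y_{j+1}|-b_jy_{j+1})$. Therefore

$$\|h_j^-\|_1\le\langle\psi_j(b_j-\beta_j),\Delta_j\rangle+\langle\psi_j\beta_j,\Delta_j\rangle+\langle\psi_j,|y_{j+1}|-|y_j|\rangle.\tag{8}$$

The entries of $\psi_j$ and $\psi_j\beta_j$ are bounded and change by $O(\eta)$ per step. By summation by parts and (6), the last two terms of (8) sum to $O(\sqrt m)$.

For the first term, we have at each entry

$$\psi_j^2(b_j-\beta_j)^2=\psi_j^2(1-\beta_j^2)-2\psi_j^2\beta_j(b_j-\beta_j).$$

Here $\psi_j^2(1-\beta_j^2)=(1+|\beta_j|)^3(1-|\beta_j|)/4\le27/64$. Let $\Phi$ be a primitive of $x(1+|x|)^2/4$, a Lipschitz function on $[-1,1]$. Then

$$\eta\,\psi_j^2\beta_j(b_j-\beta_j)=\Phi(\beta_{j+1})-\Phi(\beta_j)+O(\eta^2).$$

Telescoping gives $\sum_{j<m}\|\psi_j(b_j-\beta_j)\|^2\le t\,(\frac{27}{64}m+O(\sqrt m))$. Now (7), (8) and the Cauchy–Schwarz inequality yield

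$$2m-O(\sqrt m)\le\sqrt{\big(\tfrac{27}{64}m+O(\sqrt m)\big)\,tD},$$

which proves (4). ∎

### 3.2. Interpretation

A dominant entry keeps its sign for many steps. Orthogonality then forces the other entries to disagree with their own past signs, and such disagreement requires the residue to move.

The direct algorithm enforces orthogonality only to the latest sign vector. If $W$ is a standard basis vector and $t>2$, each of its steps after the first multiplies every entry of the residue by $\pm(1-2/t)$. Its squared error is $(1-1/t)(1-2/t)^{2(m-1)}$, which has rate about $4/t$. Since $256/27>4$, Theorem 1 separates the worst cases of the two algorithms.

## 4. Slowing Down the Algorithm

In this section, we replace one step of the algorithm by many steps, by attaching a large block of entries on which the input is almost zero. The main construction turns $C$ replaceable steps into $p$ of them while multiplying the dimension by $O(p)$. Here $p$ is arbitrary and the constants are absolute. Iteration then gives a nearly linear number of steps.

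### 4.1. Runs, Calls and Slots

We work on finite sets with positive weights $\mu$, and all inner products and norms are weighted. Functions on subsets are extended by zero. In this section $\operatorname{sgn}0=0$.

To *split* a set is to divide its points in rational proportions. Old functions are kept constant on the pieces, so earlier constructions remain valid. We describe splittings by random variables, and $\mathbb E$ denotes the weighted average. A *fresh sign* on a subset is a new uniform $\pm1$ variable there, independent of everything constructed so far.

Fix a subspace $V$, a vector $w$, a number $\sigma\in\{0,1\}$, and vectors $c_0,\dots,c_n$ called *steps*. Put

$$\mathcal A_k=\{u\perp V:\ \langle c_j,u\rangle=-\sigma\text{ for all }j<k\}.$$

The *state* $x_k$ is the point of $\mathcal A_k$ nearest to $w$. Step $k$ is *legal* if $c_k$ is $\pm1$-valued and one of the following holds at each point:

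- $x_k\neq0$ and $c_k=\operatorname{sgn}x_k$;
- $x_k=0$, some later state is nonzero there, and $c_k$ has the sign opposite to the first such state.

A *run* is a sequence of legal steps with $V=0$ and $\sigma=0$. A *call from $V$* is a sequence of legal steps with $w=0$, $\sigma=1$ and $\mathcal A_n\ne\emptyset=\mathcal A_{n+1}$. Its *cost* is $\|x_n\|^2=\max_k\|x_k\|^2$.

A *program* is a sequence of calls, each from the span of the steps in the earlier calls. Its cost is the largest cost of a call, and its *span* is the span of all its steps. Programs on the same set with orthogonal spans can be concatenated. Multiplying all steps by one $\pm1$-valued function gives a program of the same cost.

**Lemma 1.** *Given a run from $w$, every neighborhood of $w$ contains a nonempty open set of inputs for which $r_0,\dots,r_n$ have no zero entries and $b_j=c_j$ for all $j\le n$.*

*Proof.* Take $W=w+\sum_{k\le n}\delta^{k+1}(x_k-x_{k+1})$. Its component orthogonal to $c_0,\dots,c_{j-1}$ is $x_j+\sum_{k\ge j}\delta^{k+1}(x_k-x_{k+1})$. By legality, this has sign $c_j$ everywhere when $\delta>0$ is small. These strict inequalities persist near $W$. ∎

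We next allow steps that leave a fixed subset $P$, the *port*, unspecified. Let $z$ be the component of $c_k$ orthogonal to $V,c_0,\dots,c_{k-1}$, and let $\ell=\sigma+\|x_k\|_1$. Step $k$ is a *slot of tolerance $\theta>0$* if $x_k$ vanishes exactly on $P$, $c_k=\operatorname{sgn}x_k$, $z$ vanishes on $P$, and

$$\theta\ell\,c_kz<|x_k|\quad\text{outside }P.\tag{9}$$

For the last step of a call, where $z=0$, we also require $\theta\ell^2\le\|x_k\|^2$. An *open* run or call consists of legal steps followed by slots. An open program may contain open calls, all with the same port.

**Lemma 2.** *Consider an open run or program with $T$ slots of tolerance $\theta$. Suppose a program on its port has $T$ calls and cost at most $\theta$, and its span $S'$ is orthogonal to $w$ and to all outer steps. Replace the $i$th slot $c$ by $c+c'_0,\dots,c+c'_{n'}$, where $c'_0,\dots,c'_{n'}$ is the $i$th inner call.*

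*An open run then becomes a run with the same final state. An open program becomes a program of at most twice its cost, whose span is the sum of the two spans.*

*Proof.* Write $u=v+v'$ with $v\perp S'$ and $v'\in S'$. We claim that the constraints before outer step $k$ are $v\in\mathcal A_k$ and $v'\perp V'$, where $V'$ is the span of the inner calls already used. In particular, the state at that time is still $x_k$. Legal outer steps clearly preserve this claim.

At a slot $c$, put $\tau=\sigma+\langle c,v\rangle$. The first $j$ new constraints, for $1\le j\le n'$, say that $\langle c_i',v'\rangle=-\tau$ for $i<j$. The best $v'$ is thus $\tau x'_j$, where $x'_j$ is the inner state. With $E=\|x_j'\|^2\le\theta$, it remains to minimize $\|v-x_k\|^2+\tau^2E$. The resulting state is

$$x_k-\tau Ez+\tau x_j',\qquad \tau=\frac{\ell}{1+E\|z\|^2}\in(0,\ell].$$

Outside $P$ it has sign $c$, by (9). On $P$ it is a positive multiple of $x'_j$. So all the new steps are legal.

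Because $\mathcal A'_{n'+1}$ is empty, the full set of new constraints is equivalent to $\tau=0$ and $v'\perp c_0',\dots,c'_{n'}$. This proves the claim. For the same reason, an affine combination of the $c_i'$ lies in $V'$, which gives the assertion about spans.

A zero entry at a legal outer step first becomes nonzero no later than the first slot of its run or call. That step therefore stays legal. Finally, a call ending in a slot now has cost at most $\|x_n\|^2+\ell^2\theta\le2\|x_n\|^2$. ∎

### 4.2. Loading a Subspace

A program on a splitting of $Y$ *loads* $V_0\subset\mathbb R^Y$ if its span is $V_0\oplus J$ with $J\perp\mathbb R^Y$.

The *innovation* $\hat v$ of a vector $v$ is its component orthogonal to the current span. A nonzero $\{0,\pm1\}$-valued vector $v$ is *consistent* if $\operatorname{sgn}\hat v=v$. If it has no zeros, then $(v,-v)$ is a call of cost $\|\hat v\|^{-2}$, with $x_1=-\hat v/\|\hat v\|^2$.

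If a consistent $v$ has zeros, let $f$ be a fresh sign on its zero set. The successive innovations of $v+f$ and $v-f$ are

$$\hat v+f\qquad\text{and}\qquad \frac{2(\|f\|^2\hat v-\|\hat v\|^2f)}{\|\hat v\|^2+\|f\|^2}.$$

Both vectors are consistent. So two calls add $v$ and $f$ to the span, at cost at most

$$1/\min(\|\hat v\|^2,\|f\|^2).\tag{10}$$

Every call on $Y$ costs at least $1/\mu(Y)$, by Cauchy–Schwarz. A fresh sign on all of $Y$ gives a call of exactly this cost. We can therefore lengthen a program without raising its cost.

**Lemma 3.** *Let $V\subset\mathbb R^Y$ be the current span, and let $q\ge0$ be an integer. Suppose $R:Y\to2^{-q}\mathbb Z$ satisfies $|R|,|\hat R|\le B$ and $\mathbb E\hat R^2\ge1/B$. On a splitting of $Y$ there are $O_B(q+1)$ successively consistent $\pm1$-valued vectors, each with $\|\hat v\|^2\ge\mu(Y)/4$, that enlarge the span to $(V+\mathbb RR)\oplus J$ with $J\perp\mathbb R^Y$.*

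*Proof.* Multiply $R$ by a dyadic rational, from a finite list depending on $B$, so that $\mathbb E\hat R^2\in[0.9,1.1]$. This changes $B$ and $q$ by $O_B(1)$. Let $\kappa$ be a power of two that is large in terms of $B$. Put $k=\kappa^2$, $s=q+1$ and $R_1=R$.

For $1\le i<s$, write $\kappa R_i=a+\delta$ with $a$ an even integer and $|\delta|\le1$. Let $S_i=a\pm2$ with probabilities $(1\pm\delta)^2/8$, and let $S_i=a$ otherwise. Then $R_{i+1}=\kappa R_i-S_i$ has conditional mean $0$, conditional variance $1$, and $|R_{i+1}|\le3$. The variable $R_s$ is an integer. Put $S_s=\kappa R_s$ and $R_{s+1}=0$.

Given all these variables, choose $s$ independent blocks of $k$ signs, the $i$th uniformly subject to having sum $S_i$. This is possible for large $\kappa$. Given the original point of $Y$, a sign has mean $R/\kappa$ in the first block and mean $0$ in the others. Since $R=\sum_i\kappa^{-i}S_i$, the enlarged span has the stated form.

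Project the signs orthogonally to $V$. Those in the first block lose $(R-\hat R)/\kappa$, and the others are unchanged. The block sums become $\kappa\hat R-R_2$ and $\kappa R_i-R_{i+1}$ for $i\ge2$. The variables $\hat R,R_2,\dots,R_s$ are orthogonal. By symmetry within blocks, the Gram matrix of the projected signs, taken with respect to $\mathbb E$, has the following entries.

- Diagonal entries are $1+O_B(1/k)$.
- Off-diagonal entries within a block are equal, and their sum in a row has absolute value at most $0.1+O_B(1/k)$.
- Entries between adjacent blocks are $-\kappa/k^2$, and all remaining entries vanish.

Thus the matrix is $I+M$, where the absolute row sums of $M$ are at most $1/5$ for large $\kappa$. By a Neumann series, the projection of any of these vectors onto its predecessors has coefficients of $\ell_1$ norm at most $1/4$. Hence

$$|\hat v-v|\le 2B/\kappa+(1+2B/\kappa)/4\le1/2$$

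for every sign $v$, which proves the lemma. ∎

The cost (10) is large when $v$ has a light support. The next lemma reduces it with a logarithmic number of calls.

**Lemma 4.** *Let $v$ be consistent with $\|\hat v\|^2\ge g/4$. Suppose its zero set contains $s+1$ disjoint sets of weight $4^sg$. Then $2(s+1)$ calls of cost at most $5\cdot4^{-s}/g$ enlarge the span by $v$ and some fresh signs supported in that zero set.*

*Proof.* Let $f_0=v$, let $f_1,\dots,f_s$ be fresh signs on the first $s$ sets, and let $f_{s+1}=0$. The vectors

$$v_j=f_j-f_0-\dots-f_{j-1}\qquad(1\le j\le s+1)$$

span the same space as the $f_j$. In $\operatorname{span}(\hat v,f_1,\dots,f_{j-1})$, the vectors orthogonal to $v_1,\dots,v_{j-1}$ are the multiples of

$$h_j=\frac{\hat v}{\|\hat v\|^2}+\sum_{0<i<j}\frac{2^{i-1}f_i}{4^sg},\qquad\text{where }\ \|h_j\|^2\le\frac5g .$$

Therefore $\hat v_j=f_j-2^{j-1}h_j/\|h_j\|^2$. So $v_j$ is consistent and $\|\hat v_j\|^2\ge4^sg/5$. It vanishes on the last of the $s+1$ sets, and (10) applies. ∎

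### 4.3. Turning Tracks into Slots

A *track* on a weighted set $G$ consists of nowhere vanishing functions $u_1,\dots,u_n$ and a function $\phi$ such that

$$\langle\phi,u_k\rangle=-1\ \text{ for all }k,\qquad \langle\operatorname{sgn}u_j,u_k\rangle=-1\ \text{ and }\ \langle u_j,u_k\rangle=\|u_j\|^2\ \text{ for }j<k.\tag{11}$$

Put $\ell_k=1+\|u_k\|_1$ and $\Delta_k=u_k-u_{k+1}$. Then

$$\Big\langle\operatorname{sgn}u_k,\sum_{i\ge k}\alpha_iu_i\Big\rangle=\alpha_k\ell_k-\sum_{i\ge k}\alpha_i .\tag{12}$$

Together with the condition on $\phi$, this shows that the $u_k$ are linearly independent. Let $V_G$ be their orthogonal complement in $\mathbb R^G$. The projection of $\phi$ onto their span is $\phi^*=-u_1/\|u_1\|^2$.

The track is *$B$-bounded*, for a positive integer $B$, if $|\phi|,|\phi^*|\le B$ and $B\phi$ is integer-valued. It has *tolerance $\theta$* if

$$\theta\ell_k^2\operatorname{sgn}(u_k)\Delta_k<\|\Delta_k\|^2|u_k|\quad(k<n),\qquad \theta\ell_n^2\le\|u_n\|^2.\tag{13}$$

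Every track has some positive tolerance. If we multiply the weights by $a$ and divide the $u_k$ by $a$, then $\phi$ and $\phi^*$ are unchanged, while $\theta$ and $\|u_n\|^2$ are divided by $a$.

**Lemma 5.** *Let $Y$ be the disjoint union of $A_1,A_2,A_3,G,P$, with*

$$\mu(A_1):\mu(A_2):\mu(A_3):\mu(G\cup P)=4:5:1:10 .$$

*Let $G$ carry a $B$-bounded track of length $n$ and tolerance $\theta$. A program that loads $V_G$ can be continued to an open program with port $P$ and $n$ slots of tolerance $\theta$. This takes $O_B(1)$ further calls, of cost at most $11/\mu(Y)+9\|u_n\|^2$.*

*Proof.* Let $a_1,a_2,a_3$ be the indicators of $A_1,A_2,A_3$, and let $a_4$ be a fresh sign on $G\cup P$. Put

$$F_1=a_2+a_3-a_4,\qquad F_2=a_1+a_2-a_3,\qquad F_3=\phi-3a_1 .$$

Their innovations are the Gram–Schmidt vectors of $F_1,F_2,\phi^*-3a_1$. The $a_i$ are orthogonal to each other and to $\phi^*$, and they have fixed mean squares. The parts of these three vectors in the span of the $a_i$ are linearly independent. Hence the innovations are bounded by $O_B(1)$, and their mean squares are bounded below. Lemma 3, applied to $F_1,F_2,BF_3$, adds them to the span with $O_B(1)$ calls of cost at most $4/\mu(Y)$.

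The span is now $V_G+\operatorname{span}(F_1,F_2,F_3)$, plus a space orthogonal to $\mathbb R^G$ and to the $a_i$. The latter space does not affect the following states. The last call is

$$c_0=a_1+a_2+a_3+a_4,\qquad c_1=a_1-a_2-a_3-a_4,$$
$$c_{k+1}=-a_1+a_2-a_3+\operatorname{sgn}u_k\qquad(1\le k\le n).$$

The vector $c_0-F_2+\frac12F_1=\frac12(a_2+5a_3+a_4)$ is orthogonal to $V_G$ and to all $F_i$. So $x_1$ is a negative multiple of it.

For $u\in\mathcal A_2$, solving the five constraints given by $F_1,F_2,F_3,c_0,c_1$ yields

$$\big(\langle a_i,u\rangle\big)_{i=1}^4=(-1,\tfrac12,-\tfrac12,0),\qquad \langle\phi,u\rangle=-3 .$$

Let $\bar a$ be the combination of the $a_i$ with these four inner products. Then $\|\bar a\|_1=2$ and $\|\bar a\|^2=11/\mu(Y)$.

The component of $u$ in $\mathbb R^G$ is $3\sum_i\alpha_iu_i$ with $\sum_i\alpha_i=1$. The constraint from $c_{k+1}$ reads $\langle\operatorname{sgn}u_k,u\rangle=-3$. By (12), these constraints successively force $\alpha_1=0$, $\alpha_2=0$, and so on. They become infeasible exactly at $c_{n+1}$. By (11), $u_k$ is the shortest vector in the affine hull of $u_k,\dots,u_n$. Therefore

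$$x_{k+1}=\bar a+3u_k\qquad(1\le k\le n).$$

On $A_1$ we have $x_0=x_1=0$ and $x_2<0$. Elsewhere $c_1=\operatorname{sgn}x_1=-c_0$. So $c_0$ and $c_1$ are legal. At step $k+1$ we have $\ell=3\ell_k$, and $z=\ell_k\Delta_k/\|\Delta_k\|^2$ when $k<n$. Thus (13) makes these $n$ steps slots of tolerance $\theta$. ∎

We apply this lemma to two tracks. The first has a one-dimensional $V_G$, and lets us halve the number of calls in a program.

**Lemma 6.** *There are absolute positive integers $m_0,K$ with the following property. Let $Y$ be the disjoint union of $A,G,P$, with $\mu(A)=\mu(G\cup P)$ and $\mu(G)=1/(KE)$. Suppose a program on $P$ loads $V_0$ with $T\geq1$ calls of cost at most $E$. Then a program on $Y$ loads $V_0$ with at most $T/2+m_0$ calls of cost at most $2K^2E$.*

*Proof.* Let $n$ be a power of two. Give $i\in\{1,\dots,n+1\}$ weight $\delta^i$, where $\delta>0$ is a small rational. Put $F(i)=1-(i-1)/(2n)$ and $\phi=1$. For $k\le n$, let $u_k$ be the shortest function whose masses $\rho_i=\delta^iu_k(i)$ satisfy

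$$\sum_iF(i)\rho_i=0,\qquad \sum_i\rho_i=-1,\qquad \rho_i=-1\quad(i<k).$$

There is exactly one solution with $\rho_i=0$ for all $i>k+1$. It has

$$\frac{\rho_k}{2n}=F(k+1)+\sum_{i<k}\big(F(i)-F(k+1)\big)>0,\qquad -\frac{\rho_{k+1}}{2n}=F(k)+\sum_{i<k}\big(F(i)-F(k)\big)>0 .$$

Comparing $\sum_i\rho_i^2\delta^{-i}$ with its value at this solution shows that the minimizer has $\rho_i=O_n(\sqrt\delta)$ for $i>k+1$. Its masses therefore tend to this solution as $\delta\to0$. For small $\delta$ we get $u_k(k)>0>u_k(k+1)$.

By Lagrange multipliers, $u_k(i)$ is an affine function of $F(i)$ for $i\ge k$. So $u_k$ is negative at every point except $k$. For $j<k$ it follows that $\langle\operatorname{sgn}u_j,u_k\rangle=2\rho_j-\sum_i\rho_i=-1$. The last condition of (11) holds because the constraint sets are nested. We have a track, and $V_G=\mathbb RF$ by dimension. It is $1$-bounded, since $F\in[\frac12,1]$ and $\phi^*=1-aF$ for some $a\in[1,2]$.

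Split $G$ to carry a rescaled copy of this track, and split $A$ in the ratio $4:5:1$. Lemma 3 on $G$, together with (10), loads $\mathbb RF$ with $O(\log n)$ calls of cost at most $4/\mu(G)$. Lemma 5 then gives an open program with $n$ slots and at most $m_0=O(\log n)$ calls. Fix $n$ so that $m_0\le n/2$, and then fix $\delta$. For a suitable absolute $K$, this program has tolerance $1/(K\mu(G))=E$ and cost at most $K/\mu(G)=K^2E$.

Concatenate $\lceil T/n\rceil$ copies, each multiplied by its own fresh sign on $Y$. Their spans are orthogonal to each other, to $\mathbb R^Y$, and to the given program. Lengthen the given program to match the number of slots, and apply Lemma 2. ∎

The second track has a tolerance independent of its length. Its space $V_G$ is complicated, but Lemmas 4 and 6 load it with a bounded number of calls.

**Lemma 7.** *There is an absolute integer $C$ such that, for every $p\ge2$ and every integer $\Lambda\ge\Lambda_0(p)$, some finite set $Z$ has the following property. Let*

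$$Y=\{\gamma,\gamma',\gamma''\}\times\{0,1\}\times Z$$

*have weights depending only on the first factor. Let the total weights over $\gamma$ and $\gamma'$ be $2g$ and $2\Lambda g$, and let the positive weight over $\gamma''$ be arbitrary. Then $Y$ carries, without further splitting, an open program with*

- *exactly $C$ calls, and cost at most $Cp/g$;*
- *port $\{\gamma',\gamma''\}\times\{0\}\times Z$, and $p$ slots of tolerance $1/(Cg)$.*

*Proof. The track.* Take a set $\Pi$ of weight $1$ carrying independent variables $\pi_1,\dots,\pi_p$. Each equals $3$ with probability $1/4$ and $-1$ otherwise. Take a disjoint set $\Gamma$ of weight $1/24$, divided into sets $\Gamma_1,\dots,\Gamma_p$ of positive rational weights, with $\mu(\Gamma_1)=1/48$. On $\Gamma_k$, let $\xi_k$ have mean zero and take the two values $-1$ and $3/\mu(\Gamma_k)$.

All the $\pi_k$ and $\xi_k$ have squared norm $3$. They are orthogonal to each other and to $1_\Pi,1_\Gamma$. Put

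$$u_k=8\Big(\tfrac12 1_\Pi+3\cdot1_\Gamma+\pi_k+\xi_k+2\sum_{i<k}\xi_i\Big).$$

Then $|u_k|\ge4$ and $\operatorname{sgn}u_k=\frac12(\pi_k-1_\Pi)+1_\Gamma$. For $j<k$,

$$\langle\operatorname{sgn}u_j,u_k\rangle=8\big(-\tfrac14+\tfrac18\big)=-1,\qquad \langle u_j,u_k\rangle=\|u_j\|^2=424+768(j-1).$$

With $\phi=-u_1/424$, this is a $424$-bounded track. Moreover $\ell_k=12$, $\|\Delta_k\|^2=768$ and $\operatorname{sgn}(u_k)\Delta_k\le32$. So it has tolerance $1/2$.

Start from the six-point set $\{\gamma,\gamma',\gamma''\}\times\{0,1\}$. Split the point $G=(\gamma,0)$, which has weight $g$, to carry a rescaled copy of the track. Split each point with second coordinate $1$ in the ratio $4:5:1$, forming $A_1,A_2,A_3$.

*Loading.* The space $V_G$ has a basis of integer vectors. Applying Lemma 3 to them on $G$ gives $T$ successively consistent vectors with $\|\hat v\|^2\ge g/4$, where $T$ depends only on $p$. Put

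$$s=2+\nu\lceil\log_4(2K^2)\rceil,\qquad E_j=5(2K^2)^j4^{-s}/g,$$

where the integer $\nu$ is so large that $2(s+1)T\le2^\nu$. Note that $E_\nu\le1/g$.

Define sets $U_\nu\supset\dots\supset U_0$, starting with the whole space $U_\nu$. To pass from $U_j$ to $U_{j-1}$, remove two disjoint sets.

- The first has half the weight of $U_j$. It consists of half of what remains over $\gamma''$, and a part over $\gamma'$ whose weight is half of what remains over $\gamma$ and $\gamma'$ together.
- The second lies over $\gamma'$ and has weight $1/(KE_{j-1})$.

For large $\Lambda$ this is possible, and $U_0$ still contains $G$ and $s+1$ further disjoint sets of weight $4^sg$ over $\gamma'$.

Lemma 4 loads $V_G$ on $U_0$ with $2(s+1)T$ calls of cost at most $E_0$. Apply Lemma 6 successively on $U_1,\dots,U_\nu$. This loads $V_G$ on the whole space with at most $2m_0+1$ calls of cost at most $1/g$. Lemma 5 supplies the $p$ slots with an absolutely bounded number of further calls, cost $O(p/g)$, and tolerance $25/(48g)$. Choose $C$ large and lengthen the program to exactly $C$ calls.

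*The set $Z$.* The number of splittings is bounded in terms of $p$. Their proportions come from a finite list of rationals that depends only on $p$ and $\Lambda$. Indeed, the weight over $\gamma''$ affects only the normalizing factors in Lemma 3, which come from finite lists. A uniform variable on one sufficiently divisible finite set $Z$ therefore realizes all the splittings. ∎

### 4.4. Constructing the Input

It remains to iterate Lemma 7. Independent fresh signs for all copies would need exponentially many entries, so we use Hadamard rows.

**Theorem 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all $m\ge1$ and $t\ge C_\varepsilon m^{1+\varepsilon}$. There is a nonempty open set of $W\in\mathbb R^t$ on which the residues $r_0,\dots,r_{m-1}$ of the refined algorithm have no zero entries, and*

$$e^2\ge\|W\|^2\Big(1-\frac{C_\varepsilon m^{1+\varepsilon}}t\Big).$$

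*Proof. Parameters.* Let $p$ be a multiple of $C$, and let $Q$ be the power of two in $[4C^2p,8C^2p)$. Take $p$ so large that $4Q\le(p/C)^{1+\varepsilon}$. Fix $d\ge2$ with $Q^d\ge\Lambda_0(p)$, and take $Z$ from Lemma 7 with $\Lambda=Q^d$.

Let $L_0$ be large in terms of $\varepsilon$. Let $L\ge L_0$ be least with $(p/C)^L\ge m$. Then $(4Q)^L=O_\varepsilon(m^{1+\varepsilon})$. Put $q=\lfloor t/(4Q)^L\rfloor$. By the choice of $C_\varepsilon$, we may assume that $q$ is large in terms of $\varepsilon$.

We divide the $t$ entries, each of weight one, into a set $X_0$ of size $n_0$ and blocks

$$X_l=[n_l]\times[Q^l]\times\{0,1\}^L\times Z\qquad(1\le l\le L+d),$$

where $[n]=\{1,\dots,n\}$. Choose $n_0\in[q,q+2^L|Z|Q)$ so that $2^L|Z|Q$ divides $t-n_0$. For $l=1,\dots,L+d-1$, choose $n_l\in[q+lQ,q+(l+1)Q)$ so that the number of entries left is divisible by $2^L|Z|Q^{l+1}$. The last block takes the rest. Since $t\ge q(4Q)^L$ and $L\ge L_0$, we have $q\le n_1\le\dots\le n_{L+d}$.

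*The levels.* Write $(\zeta_1,\dots,\zeta_L)$ for the third coordinate. For $1\le i\le L+1$, let $Y_i$ consist of the points of $\bigcup_{l\ge i}X_l$ with $\zeta_1=\dots=\zeta_{i-1}=0$.

For $i\le L$, pull back the program of Lemma 7 to $Y_i$ as follows. The class $\gamma$ is $Y_i\cap X_i$. The class $\gamma'$ consists of the points of $Y_i\cap X_{i+d}$ with first coordinate at most $n_i$, and $\gamma''$ is the rest. The factor $\{0,1\}$ is $\zeta_i$. The port is then $Y_{i+1}$, and the weight parameter is

$$g_i=n_iQ^i2^{L-i}|Z|,\qquad\text{so that }\ g_{i+1}\ge2C^2p\,g_i\ \text{ for }i<L.$$

Level $i\le L$ consists of $(p/C)^{i-1}$ copies of this open program. Level $L+1$ consists of $C(p/C)^L$ copies of the call $(1,-1)$ on $Y_{L+1}$. The number of slots at each level equals the number of calls at the next.

So far no step depends on the second coordinate. Multiply each copy at level $i$ by a sign function that is, on each $X_l$ with $l\ge i$, a previously unused row of a Hadamard matrix of order $Q^l$ in that coordinate. Enough rows exist, because the levels $i\le l$ contain at most $p^l\le Q^l$ copies. Steps of different copies are now orthogonal.

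Level $L+1$ costs $1/|Y_{L+1}|\le1/(Cg_L)$. Apply Lemma 2 for $i=L,L-1,\dots,1$. Once its slots are filled, level $i$ costs at most $2Cp/g_i$. For $i\ge2$ this is at most $1/(Cg_{i-1})$, the tolerance of level $i-1$. We obtain a program on $Y_1$ with $C$ calls, at least $m$ steps, and cost at most $2Cp/g_1$.

*The outer run.* Put $\delta=3^{-C}/C$. At one point of $X_0$, let $w=\delta n_0$ and $c_0=\dots=c_{C-1}=1$. Label the other points of $X_0$ by vectors $(\omega_0,\dots,\omega_{C-1})\in\{\pm1\}^C$, as evenly as possible. At these points put $c_j=\omega_j$ and $w=\sum_j3^{-j}\omega_j$. All these functions vanish on $Y_1$.

As $n_0\to\infty$, the matrix $(\langle c_i,c_j\rangle/n_0)$ tends to the identity, and $\langle w,c_j\rangle/n_0\to3^{-j}+\delta$. For $k<C$, the state $x_k$ is therefore $\delta n_0-O(1)$ at the special point. At the other points of $X_0$ it tends to

$$\sum_{j\ge k}3^{-j}\omega_j-\delta\sum_{j<k}\omega_j ,$$

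which has sign $\omega_k$ and modulus at least $3^{-C}/2$. The innovations are bounded, and $\|x_k\|_1=O(n_0)$. For large $n_0$, all $C$ steps are thus slots with port $Y_1$ and tolerance $c/n_0$, where $c>0$ is absolute. Also $\|w\|^2-\|x_C\|^2=O(n_0)$ and $\|w\|^2\ge\delta^2n_0^2$, so

$$\|x_C\|^2\ge\big(1-O(1/q)\big)\|w\|^2 .$$

Since $n_0/g_1\le2^{1-L}+2/q$, we have $2Cp/g_1\le c/n_0$ when $L_0$ and $q$ are large. Lemma 2 gives a run from $w$ with at least $m$ steps and final state $x_C$. The norms of the states of a run are nonincreasing. By Lemma 1 and continuity, there is an open set of inputs with no zero entries in $r_0,\dots,r_{m-1}$ and with $e^2\ge(1-O(1/q))\|W\|^2$. Finally, $1/q=O_\varepsilon(m^{1+\varepsilon}/t)$. ∎

## 5. Conclusions

Let $N(t)$ be the largest number of steps that the refined algorithm can need to reach $e^2\le\|W\|^2/2$ in dimension $t$. Bound (1) gives $N(t)\le\lceil t\ln2\rceil$, about $0.693\,t$. Theorems 1 and 2 give

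$$t^{1-o(1)}\le N(t)\le\Big(\frac{27\ln2}{256}+o(1)\Big)t\approx0.073\,t .$$

Refinement thus provably improves the worst-case rate, but the exponent of $t$ remains one. The slowdown comes from the greedy choice of signs: uniform $m$-bit rounding also uses $m$ binary tensors, and it achieves $e^2\le t\,4^{-m}\|W\|^2$.

We do not claim that $256/27$ is optimal, and we leave open whether the factor $m^\varepsilon$ in Theorem 2 can be removed. The constant $C_\varepsilon$ is very large, so that theorem limits general guarantees and does not predict behavior on trained filters.
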